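# Memory and Statistical Curvature in Natural Gradient Learning: An Exact Second-Order Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-line natural gradient descent attains the Cramér–Rao bound to first order. We determine how many examples a learner with limited memory must waste at the next order. The model is smooth, has $d$ parameters and a nonsingular Fisher information matrix, and satisfies a continuity condition on its score. The risk is averaged over a smooth prior on a small ball, and the number of examples $t$ tends to infinity with the model fixed. A learner that keeps $3d+r$ words of $\frac12\log_2t$ bits wastes at least $(\Lambda(r)/d-o(1))\log t$ examples. Here $\Lambda(r)$ is the prior mean of the sum of all but the $r$ largest eigenvalues of the statistical curvature. For every integer $r\ge0$, a natural gradient rule with $r$ extra registers matches this bound, up to arbitrarily small slack in the memory and the coefficient. We compute the trade-off for an $n$-$m$-1 perceptron with white gaussian input and fixed $m$. To leading order in $n$, a rule costing $O(n)$ flops per example is optimal among all learners with $o(n^2)$ words.

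## 1 Introduction

Natural gradient descent is Fisher efficient (Amari, 1998). For an $n$-$m$-1 perceptron with white gaussian input and fixed $m$, Yang and Amari (1998) implemented it with $O(n)$ flops per example and $O(n)$ storage. These results suggest that a learner loses nothing by discarding its examples and storing no large matrix. First-order efficiency cannot decide this question, since the batch estimator and averaged gradient descent (Polyak & Juditsky, 1992) also have it.

Efficient estimators are compared by their deficiency, the number of examples that they effectively waste (Hodges & Lehmann, 1970). For batch estimation the theory is classical. The maximum likelihood estimate loses a bounded amount of information, equal to the statistical curvature of the model, and the observed Hessian recovers this loss (Fisher, 1925; Efron, 1975; Amari, 1985).

This article gives the corresponding theory for arbitrary on-line learners with limited memory. We work locally, under the regularity conditions of section 3, with a prior-averaged risk and $t\to\infty$. Suppose that the model has $d$ parameters and that the learner keeps $s$ words of $\frac12\log_2t$ bits after $t$ examples. The results are as follows.

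| Memory | Smallest possible deficiency |
|---|---|
| $s<2d$ | at least of order $t$, so no learner is Fisher efficient |
| $2d<s<3d$ | $t^{3-s/d+o(1)}$ |
| $s=3d+r$, with $r=0,1,2,\dots$ | $(\Lambda(r)/d)\log t$ |

In the last row, $\Lambda(r)$ is the curvature that remains after its $r$ leading principal components are removed, and the upper bound allows arbitrarily small slack in $s$ and in the coefficient. Thus each extra word removes one principal component of the curvature. Each remaining component costs a fixed number of examples every time $t$ doubles. The lower bounds allow unlimited computation and any encoding of the memory.

Earlier memory bounds give orders of magnitude for particular problems. Leighton and Rivest (1986) treated the estimation of a probability, and Wu, Wang, and Deng (2026) that of a high-dimensional mean. Sharan, Sidford, and Valiant (2019) and OpenAI (2026) bounded the convergence rate of nearly noiseless and noiseless linear regression under quadratic memory. Our closest technical predecessor is the work of Braverman, Garg, and Woodruff (2020), who showed that tracking the majority of $N$ coin flips takes $\Omega(\log N)$ bits. We use their decomposition of the information in the memory. We need a vector version of their bound with the sharp constant, and an argument that converts forgotten curvature into lost Fisher information.

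Section 2 specifies the network and the learners, and section 3 defines deficiency and curvature. Section 4 computes the curvature, first for one neuron and then for the multilayer perceptron. Section 5.1 presents the learning rule, section 5.2 proves the matching lower bound, and section 6 concludes. The longer proofs of lemmas are in the appendixes.

## 2 Stochastic Perceptrons and Learners with Finite Memory

Our main example is the stochastic perceptron

$$z=f(x;\theta)+\xi,\qquad f(x;\theta)=\sum_{i=1}^m a_i\varphi(w_i^Tx+b_i). \tag{2.1}$$

The input $x\sim N(0,I_n)$ and the noise $\xi\sim N(0,\sigma^2)$ are independent, and $\sigma>0$ is known. The function $\varphi$ has bounded continuous derivatives of orders one to four. With $W=[w_1,\dots,w_m]$, the parameter $\theta=(W,a,b)$ has dimension $d=m(n+2)$.

More generally, let $y_1,y_2,\dots$ be independent examples with a positive density $p(y;\theta)$, where $\theta$ lies in a closed ball $\Theta\subset\mathbb R^d$. For the perceptron, $y=(x,z)$.

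A *learner* has a state $M_t$ in a finite set $\mathcal M_t$, with $M_0$ constant. The state $M_t$ is any measurable function of $t$, $M_{t-1}$, $y_t$, and a fresh random seed. The estimate $\hat\theta_t$ is any function of $t$ and $M_t$. We regard the seed as a part of $y_t$ whose law does not depend on $\theta$, so that the updates are deterministic.

The learner *uses at most $s$ words* if

$$\limsup_{t\to\infty}\frac{\log|\mathcal M_t|}{\frac12\log t}\le s.$$

Logarithms are natural unless marked otherwise. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The letter $C$ denotes constants that may change from line to line.

## 3 Fisher Information, Deficiency, and Curvature

Let $l=\log p$. The Fisher information matrix, the natural gradient, and the normalized score are

$$G(\theta)=E_\theta[\nabla l\,\nabla l^T],\qquad \psi(y;\theta)=G^{-1}\nabla l,\qquad u(y;\theta)=G^{-1/2}\nabla l.$$

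The following conditions are assumed throughout.

**(A1)** The function $l$ is $C^4$ in $\theta$ near $\Theta$. Its derivatives of orders one to four are bounded on $\Theta$ by some $F(y)\ge1$ with $\int F^q\sup_{\theta\in\Theta}p\,dy<\infty$ for every $q$.

**(A2)** The matrix $G$ is nonsingular on $\Theta$, and for all $\theta,\theta'\in\Theta$,

$$(\theta'-\theta)^TE_\theta\psi(y;\theta')\le-\tfrac34|\theta'-\theta|^2.$$

**(A3)** For each $\theta$ there is a $k$ such that the law of a sum of $k$ independent scores has a nonzero absolutely continuous part.

The function $\theta'\mapsto E_\theta\psi(y;\theta')$ vanishes at $\theta$ and has derivative $-I$ there. Hence, under (A1), condition (A2) holds on every sufficiently small ball around a point where $G$ is nonsingular.

The perceptron satisfies all three conditions on such a ball. In (A1), $F$ can be a polynomial in $|x|$ and $|z|$. For (A3), condition on the inputs. The sum of the scores is then gaussian with covariance $\sigma^{-2}\sum_i\nabla f(x_i)\nabla f(x_i)^T$, which is nonsingular with positive probability for large $k$.

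Fix a $C^1$ prior density $\nu$ with compact support in the interior of $\Theta$ and with

$$J=\int|G^{-1/2}\nabla\log\nu|^2\,d\nu<\infty.$$

The risk $R_t$ and the *deficiency* $\delta_t$ are defined by

$$R_t=\int E_\theta\big[(\hat\theta_t-\theta)^TG(\theta)(\hat\theta_t-\theta)\big]\,d\nu=\frac dt\Big(1+\frac{\delta_t}t\Big). \tag{3.1}$$

Fisher efficiency means $\delta_t=o(t)$. In that case $R_t$ is the Cramér–Rao value for about $t-\delta_t$ examples.

For a function $h$ of one example, write $h(i,j]=\sum_{i<\tau\le j}h(y_\tau)$. The next identity is the one behind the van Trees inequality (Gill & Levit, 1995).

**Lemma 1.** *For every learner,*

$$d\,\delta_t+J=\int E_\theta\big|tG^{1/2}(\hat\theta_t-\theta)-u(0,t]-G^{-1/2}\nabla\log\nu\big|^2d\nu. \tag{3.2}$$

**Proof.** The vector $X=u(0,t]+G^{-1/2}\nabla\log\nu$ has mean square $dt+J$. Integration by parts in $\theta$ shows that $X^TG^{1/2}(\hat\theta_t-\theta)$ has mean $d$. The right side of equation 3.2 is therefore $t^2R_t-dt+J$. ∎

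The same proof applies to batch estimators, so even they satisfy $\delta_t\ge-J/d$.

To define the curvature, center and normalize the Hessian, and then remove its projection on the score:

$$Q=I+G^{-1/2}\nabla^2l\,G^{-1/2},\qquad K=Q-\sum_{j=1}^dE_\theta[Qu_j]\,u_j. \tag{3.3}$$

Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of the covariance operator $\mathcal C_\theta:X\mapsto E_\theta[K\operatorname{tr}(KX)]$ on symmetric matrices. Their sum $E_\theta|K|^2$ is the squared exponential embedding curvature of the model. For $d=1$ it is Efron's squared curvature.

For real $r\ge0$, put

$$\Lambda_\theta(r)=\min\Big\{\sum_i\lambda_i(1-\rho_i):0\le\rho_i\le1,\ \sum_i\rho_i\le r\Big\},\qquad \Lambda(r)=\int\Lambda_\theta(r)\,d\nu. \tag{3.4}$$

For integer $r$, this gives $\Lambda_\theta(r)=\sum_{i>r}\lambda_i$. Equivalently, $\Lambda_\theta(r)$ is the minimum of $\operatorname{tr}\mathcal C_\theta(I-\Pi)$ over operators $0\preceq\Pi\preceq I$ with trace at most $r$. It is continuous in $\theta$ and $r$.

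## 4 Computing the Curvature of a Stochastic Perceptron

**4.1 Linear Neuron.** For $z=w^Tx+\xi$, we have $d=n$ and $K=I-xx^T$. The variance of $x^TXx$ is $2|X|^2$ for symmetric $X$, so all $n(n+1)/2$ eigenvalues equal 2. Hence

$$\frac{\Lambda(r)}d=\Big(n+1-\frac{2r}n\Big)_+. \tag{4.1}$$

**4.2 Multilayer Perceptron.** Fix $m$, $\varphi$, $\sigma$, $a$, $b$, and a nonsingular Gram matrix $W^TW$. Let $n\ge m+2$, and suppose that $G$ is nonsingular. Define

$$g_i=a_i\varphi'(w_i^Tx+b_i),\qquad \Sigma=E[gg^T],$$

$$B=\Sigma^{-1/2}\Big(gg^T-\xi\operatorname{diag}\big(a_i\varphi''(w_i^Tx+b_i)\big)\Big)\Sigma^{-1/2}.$$

Let $\beta_1\ge\dots\ge\beta_{m(m+1)/2}$ be the eigenvalues of $X\mapsto E[B\operatorname{tr}(BX)]$ on symmetric $m\times m$ matrices. They do not depend on $n$. Let $T(\rho)$ be their tail sum, defined as in equation 3.4, so that $T(\rho)=\sum_{j>\rho}\beta_j$ for integer $\rho$.

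**Lemma 2.** *Uniformly in $r\ge0$,*

$$\Lambda_\theta(r)=n^2\,T(2r/n^2)+O(n). \tag{4.2}$$

*All the $\beta_j$ are positive, and $T(0)\ge m^2$. The rank of $\mathcal C_\theta$ is $m(m+1)n^2/4+O(n)$.*

**Proof.** As in Yang and Amari (1998), split $x$ into its component in the span of the $w_i$ and an independent vector $v\sim N(0,I_{n'})$, where $n'=n-m$. Split the weight perturbations in the same way. Then $\nabla f=(g_0,\,g\otimes v)$, where $g_0\in\mathbb R^{m(m+2)}$ and $g$ do not depend on $v$. Consequently

$$A:=\sigma^2G=\operatorname{diag}\big(E[g_0g_0^T],\ \Sigma\otimes I\big),\qquad Q=I-A^{-1/2}\big(\nabla f\nabla f^T-\xi\nabla^2f\big)A^{-1/2}.$$

The large diagonal block of $Q$ is $I-B\otimes vv^T$. Let $K_0$ equal

$$-B\otimes\big(vv^T-|v|^2I/n'\big)$$

on that block and zero elsewhere. The difference $Q-K_0$ consists of a block of fixed size, off-diagonal blocks linear in $v$, and the block $(I-B|v|^2/n')\otimes I$. It has mean square $O(n)$ and lies in a fixed subspace of dimension $O(n)$.

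Given all variables other than $v$, the entries of $Q-K_0$ and of $u$ are linear combinations of $1$, the coordinates of $v$, and $|v|^2$. They are therefore uncorrelated with $K_0$. It follows that $\mathcal C_\theta$ is the covariance operator of $K_0$ plus a nonnegative operator whose trace and rank are $O(n)$. By the variational description of $\Lambda_\theta$, the latter changes each tail sum by $O(n)$.

The covariance operator of $K_0$ has the eigenvalues $2\beta_j$, each with multiplicity $n'(n'+1)/2-1=n^2/2+O(n)$, and its other eigenvalues are zero. This proves equation 4.2.

Since $\xi$ is centered, $T(0)=E|B|^2\ge E(g^T\Sigma^{-1}g)^2\ge m^2$. Finally, nonsingularity of $G$ implies that every $a_i\ne0$ and that $\varphi$ is not affine. The support of $g$ thus contains a product of nondegenerate intervals, on which no nonzero quadratic form vanishes identically. Hence every $\beta_j>0$, and the rank formula follows. ∎

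## 5 Memory Complexity

**5.1 Natural Gradient Descent with Curvature Registers.** Choose $r$ smooth fields of symmetric matrices $D_1(\theta),\dots,D_r(\theta)$, and put

$$h_k(y;\theta)=\operatorname{tr}(D_kK),\qquad \kappa(y;\theta)=\operatorname{tr}\big(G^{-1}\nabla^2p\big)/p.$$

The learner stores its estimate $\theta_t$ and $r$ numbers $\zeta_{k,t}$, initially zero. Its rule is

$$\theta_t=\theta_{t-1}+\frac1t\Big[\Big(1-\frac\kappa{2t}\Big)I+\frac{Z_{t-1}}t\Big]\psi,\qquad \zeta_{k,t}=\zeta_{k,t-1}+h_k, \tag{5.1}$$

where

$$Z_{t-1}=G^{-1/2}\Big(\sum_k\zeta_{k,t-1}D_k\Big)G^{1/2}$$

and all functions are evaluated at $(y_t;\theta_{t-1})$. The term $Z$ accounts for $r$ components of the accumulated Hessian, as a recursive Newton method would for all of them. The scalar $\kappa$ removes a bias.

To make the memory finite, fix $\gamma>1$ and $0<\epsilon<1/4$. Let $\Theta'$ be a smaller ball, concentric with $\Theta$, whose interior contains the support of $\nu$. Start at its center, and do the following after each update:

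- Project $\theta_t$ onto $\Theta'$, and round it to a grid of mesh $c_0t^{-\gamma}$. The constant $c_0$ is small enough that the result lies in $\Theta$.
- Clip each $\zeta_{k,t}$ to $[-t^{1/2+\epsilon},t^{1/2+\epsilon}]$, and round it to a grid of mesh $t^{-\epsilon}$.

All rounding is randomized and unbiased. The learner then uses at most $2\gamma d+(1+4\epsilon)r$ words.

**Lemma 3.** *Let $V=\int E_\theta|K-\sum_kh_kD_k|^2d\nu$.*

1. *If $\gamma<3/2$, then $\delta_t=O(t^{3-2\gamma})$.*
2. *If $\gamma>3/2$, then $d\,\delta_t=V\log t+O(1+\sqrt{V\log t})$.*
3. *If $\gamma>3/2$ and $\kappa$ is omitted from equation 5.1, then*
$$d\,\delta_t=\tfrac14(\log t)^2\int|E_\theta[\kappa u]|^2d\nu+O\big((\log t)^{3/2}\big).$$

Appendix A proves this lemma. By part 3, the usual natural gradient rule with step $1/t$, projected and rounded as above, has deficiency of order $(\log t)^2$ unless $E_\theta[\kappa u]=0$ for $\nu$-almost every $\theta$.

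**Theorem 1.** *Assume (A1)–(A3).*

1. *If $2d<s<3d$, some learner with at most $s$ words has $\delta_t=O(t^{3-s/d})$.*
2. *For every integer $r\ge0$ and every $\varepsilon>0$, some learner with at most $3d+r+\varepsilon$ words has*
$$\limsup_{t\to\infty}\delta_t/\log t\le\Lambda(r)/d+\varepsilon.$$
*For $r=0$, one can have $\delta_t/\log t\to\Lambda(0)/d$. For $r=d(d+1)/2$, one can have $\delta_t=O(1)$.*

**Proof.** For part 1, apply lemma 3 with no registers and $\gamma=s/(2d)$.

For part 2, we may assume $r\le d(d+1)/2$. Take $\gamma-3/2$ and $\epsilon$ small and positive. A measurable choice of $r$ leading orthonormal eigenvectors of $\mathcal C_\theta$ gives $V=\Lambda(r)$. Approximate these fields almost everywhere by uniformly bounded smooth fields. By dominated convergence, the corresponding values of $V$ tend to $\Lambda(r)$. No approximation is needed for $r=0$. For $r=d(d+1)/2$, a constant orthonormal basis gives $V=0$. ∎

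For the perceptron with $r=0$, equation 5.1 costs $O(n)$ flops for fixed $m$. Indeed, with $\xi=z-f$,

$$\kappa=(\xi^2/\sigma^2-1)\nabla f^TA^{-1}\nabla f+\xi\operatorname{tr}(A^{-1}\nabla^2f),$$

and $\nabla^2f$ is a sum of at most $3m$ explicit matrices of rank one. An update therefore needs $O(m)$ products of $A^{-1}$ with a vector. Each takes $O(n)$ flops by the method of Yang and Amari (1998). As in that work, we assume that the $w_i$ are linearly independent and that the $m$-dimensional gaussian integrals are available.

**5.2 Arbitrary Learners.** Fix a learner. For a centered function $h$ of one example, define

$$L_h(i,j)=E_\theta\big|h(i,j]-E_\theta[h(i,j]\mid M_i,M_j]\big|^2.$$

This function of $\theta$ measures how much of the sum $h(i,j]$ the learner has forgotten.

**Lemma 4.** *If $i<j<k$, then $L_h(i,k)\ge L_h(i,j)+L_h(j,k)$. Moreover,*

$$d\,\delta_t+J\ge\int L_u(0,t)\,d\nu. \tag{5.2}$$

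**Proof.** Prescribing $M_i,M_j,M_k$ imposes separate conditions on the examples in $(0,i]$, $(i,j]$, and $(j,k]$. These blocks are thus conditionally independent, and the law of each depends only on the states at its ends. Conditioning on $M_j$ can only decrease the mean conditional variance, which proves the first claim. Equation 5.2 follows from lemma 1, because $\hat\theta_t$ is a function of $M_t$. ∎

The next two lemmas account for the memory. Let $H_\theta$ denote entropy when the parameter is $\theta$. First, $d$ words are spent on locating $\theta$.

**Lemma 5.** *If $R_t=O(1/t)$, then*

$$\int\Big(H_\theta(M_t)-\log|\mathcal M_t|+\frac d2\log t\Big)_+d\nu=O(1).$$

See appendix B for the proof.

Second, each coordinate of a running sum costs one word. Keeping the sum of the scores with bounded error costs $d$ further words.

**Lemma 6.** *Fix $\theta$. Let $h\in\mathbb R^q$ have mean zero, identity covariance, and a finite sixth moment. Write $L_h$ and $L_u$ for the losses on the window $(t,t+N]$. Then*

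$$\frac2{N\log N}\sum_{i=t+1}^{t+N}H_\theta(M_i)\ \ge\ \Big(q-\frac{L_h}N\Big)+d\Big(1-\frac{\log(1+L_u)}{\log N}\Big)-o(1) \tag{5.3}$$

*as $N\to\infty$, uniformly in $t$ and in the learner.*

Appendix C contains the proof.

Finally, a learner that forgets the Hessian must also forget part of the score. The reason is that it knows $\theta$ only to within $t^{-1/2}$, so it does not know exactly where the score should be evaluated.

**Lemma 7.** *There is a constant $C$, depending only on the model, with the following property. For every $\varepsilon\in(0,1/2)$, there is an $\eta>0$ such that, with $N=\lceil\eta t\rceil$ and $t\to\infty$,*

$$\int L_u(t,t+N)\,d\nu\ \ge\ \frac1t\int L_Q(t,t+N)\,d\nu-C\eta\sqrt\varepsilon-o(1).$$

This is proved in appendix D.

**Theorem 2.** *Assume (A1)–(A3). Let a learner use at most $s$ words and have $R_t=O(1/t)$.*

1. *If $s<2d$, then $\liminf\delta_t/t>0$.*
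2. *If $2d\le s<3d$, then $\delta_t\ge t^{3-s/d-o(1)}$.*
3. *If $s\ge3d$, then $\liminf\delta_t/\log t\ge\Lambda(s-3d)/d$.*

A learner that violates the condition on $R_t$ has $\limsup\delta_t/t=\infty$ by equation 3.1.

**Proof.** Consider any sequence of windows with $t\to\infty$ and $N/t$ tending to a positive constant. By lemma 5, the positive part of the difference between the left side of equation 5.3 and $s-d$ tends to zero in $L^1(\nu)$. Along a subsequence, we therefore have, for $\nu$-almost every $\theta$,

$$\Big(q-\frac{L_h}N\Big)+d\Big(1-\frac{\log(1+L_u)}{\log N}\Big)\le s-d+o(1). \tag{5.4}$$

The second term is at least $-o(1)$, since $L_u\le dN$. Below we pass to further subsequences to turn $L^1$ convergence into almost everywhere convergence.

For parts 1 and 2, take $h=u$ and the windows $(\lfloor\tau/2\rfloor,\tau]$. Lemma 4 gives $\int L_u\,d\nu\le d\,\delta_\tau+J$. If $\delta_\tau=o(\tau)$ along a subsequence, then $L_u/N\to0$, and equation 5.4 yields $s\ge2d$. This proves part 1.

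Suppose next that $\delta_\tau\le\tau^\alpha$ along a subsequence, where $0\le\alpha<1$. Then $L_u/N^{\alpha'}\to0$ for each $\alpha'\in(\alpha,1)$. Equation 5.4 yields $d+d(1-\alpha')\le s-d$. Hence $\alpha\ge3-s/d$, which proves part 2.

For part 3, fix $\varepsilon$, and take $\eta$ from lemma 7. Put

$$t_1=1,\qquad t_{j+1}=t_j+\lceil\eta t_j\rceil,\qquad \ell_j=\int L_u(t_j,t_{j+1})\,d\nu.$$

We claim that

$$\liminf_j\ell_j\ge\eta\big(\Lambda(s-3d)-C\sqrt\varepsilon\big). \tag{5.5}$$

It suffices to consider a subsequence on which $\ell_j$ has a finite limit. We may then assume that $L_u/N\to0$ and $\log(1+L_u)/\log N\to0$ almost everywhere.

Let $h$ consist of $u$ and the normalized principal components $K_i$ of $K$ that have $\lambda_i>0$. This vector has identity covariance, because $K$ is uncorrelated with $u$. Put $\rho_i=1-L_{K_i}/N\in[0,1]$. Equation 5.4 becomes

$$\sum_i\rho_i\le s-3d+o(1).$$

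By equation 3.4,

$$\frac{L_K}N=\sum_i\lambda_i(1-\rho_i)\ge\Lambda_\theta(s-3d)-o(1).$$

Since $Q-K$ is linear in $u$, we have $\sqrt{L_K}\le\sqrt{L_Q}+C\sqrt{L_u}$. The same lower bound therefore holds for $L_Q/N$. Fatou's lemma and lemma 7 give equation 5.5.

The number of complete windows before time $t$ is asymptotic to $\log t/\log(1+\eta)$, which is at least $\eta^{-1}\log t$. Summing their losses by lemma 4 gives

$$\liminf_{t\to\infty}d\,\delta_t/\log t\ge\Lambda(s-3d)-C\sqrt\varepsilon.$$

Now let $\varepsilon\to0$. ∎

To combine the theorems, define the optimal coefficient

$$c(s)=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\limsup_{t\to\infty}\frac{\delta_t}{\log t}:\text{the learner uses at most }s+\varepsilon\text{ words}\Big\}.$$

**Corollary 1.** *Under (A1)–(A3), $c(s)=\infty$ for $s<3d$, and*

$$c(3d+r)=\Lambda(r)/d,\qquad r=0,1,2,\dots$$

Lemma 2 and the continuity of $\mathcal C_\theta$ give the perceptron case.

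**Corollary 2.** *Take the perceptrons of section 4.2. For each $n$, let $\Theta$ be a sufficiently small ball around the given parameter. Uniformly over integers $r\ge0$,*

$$c(3d+r)=\frac nm\,T\Big(\frac{2r}{n^2}\Big)+O(1).$$

*In particular, with $o(n^2)$ words, the coefficient is at least $(1-o(1))\,nT(0)/m\ge(1-o(1))\,mn$. The $O(n)$-flop rule of section 5.1 attains $nT(0)/m+O(1)$.*

## 6 Conclusion

For regular models, the second-order cost of learning on-line is determined by the spectrum of the statistical curvature. The threshold for Fisher efficiency is $2d$ words, and the threshold for logarithmic deficiency is $3d$ words. Each further word removes one eigenvalue from the coefficient of $\log t$.

For the multilayer perceptron, natural gradient descent with a scalar correction is optimal, to leading order in $n$, until the memory becomes quadratic. The leading coefficient then decreases piecewise linearly and reaches zero at about $m(m+1)n^2/4$ words. These statements are local and averaged over a prior. They take $t\to\infty$ before $n\to\infty$, and they do not describe the initial phase of learning.

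## Appendix A: Proof of Lemma 3

Fix $\theta$ in the support of $\nu$. All bounds are uniform in this choice. Let $e_t=\theta_t-\theta$, and write $X_t=O_*(c_t)$ if $\|X_t\|_{L^q}=O(c_t)$ for every finite $q$. We use Burkholder's inequality in the following form: martingale differences of size $O_*(c_i)$ have partial sums of size $O_*((\sum c_i^2)^{1/2})$.

*Moments.* Let $\Delta_t$ be the step in equation 5.1 before projection and rounding. Its conditional $L^q$ norms, given the past, are $O(1/t)$. Clipping gives $|Z_{t-1}|/t\le Ct^{-1/2+\epsilon}$, and $|E_\theta\psi(y;\theta')|\le C|\theta'-\theta|$. Thus (A2) implies, for large $t$,

$$e_{t-1}^TE[\Delta_t\mid\text{past}]\le-\frac2{3t}|e_{t-1}|^2+\frac C{t^2}.$$

Projection does not increase the error, and the rounding error is centered and $O(1/t)$. Taylor expansion of $|\cdot|^{2q}$ gives, for integers $q\ge1$,

$$E|e_t|^{2q}\le\Big(1-\frac{4q}{3t}\Big)E|e_{t-1}|^{2q}+\frac C{t^2}E|e_{t-1}|^{2q-2}+\frac C{t^{2q}}.$$

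Since $4q/3>q$, induction on $q$ yields $e_t=O_*(t^{-1/2})$. By Markov's inequality, the displacement caused by projection is $O_*(t^{-k})$ for every $k$.

*Registers.* Drop the index $k$ of a register. Let $\zeta_t^\circ$ be the sum of its increments $h(y_i;\theta_{i-1})$ and its rounding errors, without the clipping corrections.

Under $\theta'$, the function $h(y;\theta')$ is centered and uncorrelated with the score. Expanding $p(y;\theta)$ around $\theta'$ therefore gives $E_\theta h(y;\theta')=O(|\theta'-\theta|^2)$. Consequently $\zeta_t^\circ-\sum_{i\le t}h(y_i;\theta)$ has drift increments $O_*(1/i)$ and martingale increments $O_*(i^{-\epsilon})$. It is thus $O_*(t^{1/2-\epsilon})$.

Put $w_t=\zeta^\circ_{t-1}+h(y_t;\theta_{t-1})=O_*(\sqrt t)$. The clipping rule gives

$$|\zeta_t-\zeta_t^\circ|\le\max\big\{|\zeta_{t-1}-\zeta^\circ_{t-1}|,\ (|w_t|-t^{1/2+\epsilon})_+\big\}.$$

The last terms have summable $L^q$ norms, so $\zeta_t-\zeta_t^\circ=O_*(1)$. Define, at $(y_t;\theta)$,

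$$P_t=G^{-1/2}KG^{1/2},\qquad P_t'=G^{-1/2}\Big(\sum_kh_kD_k\Big)G^{1/2},\qquad \bar Z_t=\sum_{i\le t}P_i'.$$

The matrix fields are Lipschitz, so

$$Z_t-\bar Z_t=O_*(t^{1/2-\epsilon}),\qquad Z_t=O_*(\sqrt t). \tag{A.1}$$

*Expansion.* Put $\mu(\theta',\theta)=E_\theta\psi(y;\theta')$. On the diagonal, $\partial_1\mu=-I$ and $\partial_2\mu=I$. Let $\Gamma=\partial_2^2\mu(\theta,\theta)$, a symmetric bilinear map with values in $\mathbb R^d$. Differentiation along the diagonal gives $\partial_1\partial_2\mu=-\Gamma$ and $\partial_1^2\mu=\Gamma$. Since $E[\psi\psi^T]=G^{-1}$, we also have

$$E\,\Gamma[\psi,\psi]=E[\kappa\psi]. \tag{A.2}$$

Write $\psi_t=\psi(y_t;\theta)$ and $\kappa_t=\kappa(y_t;\theta)$. The derivative of $\psi(y_t;\cdot)$ in a direction $e$ has mean $-e$. Its projection on the score is $-\Gamma[\psi_t,e]$, and its remaining part is $P_te$. Hence, for $e=e_{t-1}$,

$$e+\psi(y_t;\theta+e)=\psi_t+P_te-\Gamma[\psi_t,e]+\tfrac12\Gamma[e,e]+\chi_t+O_*(t^{-3/2}), \tag{A.3}$$

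where $\chi_t=O_*(1/t)$ is a martingale difference.

Let $\bar e_t=t^{-1}\sum_{i\le t}\psi_i$, with $\bar e_0=0$, and let $U_t=t(e_t-\bar e_t)$. Then

$$U_t-U_{t-1}=e_{t-1}+t(\theta_t-\theta_{t-1})-\psi_t.$$

By equations A.1 and A.3, this is a martingale difference of size $O_*(t^{-1/2}+t^{1-\gamma})$ plus a term $O_*(1/t)$. If $\gamma<3/2$, then $U_t=O_*(t^{3/2-\gamma})$. Lemma 1 reads

$$d\,\delta_t+J=\int E\big|G^{1/2}U_t-G^{-1/2}\nabla\log\nu\big|^2d\nu, \tag{A.4}$$

which proves part 1.

If $\gamma>3/2$, the same estimate gives $e_t-\bar e_t=O_*(t^{-1}\log t)$. Write $\equiv$ for equality up to terms $O_*(t^{-1-c})$ and martingale differences $O_*(t^{-1/2-c})$, for some $c>0$. Such terms have partial sums $O_*(1)$. With $\bar e=\bar e_{t-1}$, equations A.1 and A.3 give

$$U_t-U_{t-1}\equiv P_t\bar e+\frac{\bar Z_{t-1}(\psi_t-\bar e)}t-\Gamma[\psi_t,\bar e]+\tfrac12\Gamma[\bar e,\bar e]-\frac{\kappa_t\psi_t}{2t}.$$

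We have $\bar e_t-\bar e=(\psi_t-\bar e)/t$ and $E[P_t'\psi_t]=0$. Therefore

$$\bar Z_t\bar e_t-\bar Z_{t-1}\bar e\equiv P_t'\bar e+\frac{\bar Z_{t-1}(\psi_t-\bar e)}t,$$

$$\tfrac t2\Gamma[\bar e_t,\bar e_t]-\tfrac{t-1}2\Gamma[\bar e,\bar e]\equiv\Gamma[\psi_t,\bar e]-\tfrac12\Gamma[\bar e,\bar e]+\frac{\Gamma[\psi_t,\psi_t]}{2t}.$$

Both left sides telescope to $O_*(1)$. By equation A.2, $(\Gamma[\psi_t,\psi_t]-\kappa_t\psi_t)/t\equiv0$. Summing, we obtain

$$U_t=\sum_{i=2}^t(P_i-P_i')\bar e_{i-1}+O_*(1). \tag{A.5}$$

The summands are martingale differences, and $G^{1/2}\bar e_{i-1}$ has covariance $I/(i-1)$. After multiplication by $G^{1/2}$ and averaging over $\nu$, the sum has mean square $V\sum_{i<t}1/i$. Equation A.4 now gives part 2.

If $\kappa$ is omitted, equation A.5 acquires the additional term $\frac12E[\kappa\psi]\log t$. This gives part 3. ∎

## Appendix B: Proof of Lemma 5

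For a state $M$, put $c(M)=t|\hat\theta_t(M)-\theta|^2$. Gibbs' inequality gives

$$H_\theta(M_t)\le E_\theta c(M_t)+\log\sum_Me^{-c(M)}.$$

Since $\log x\le x$, the integrand in the lemma is at most

$$E_\theta c(M_t)+\frac{t^{d/2}}{|\mathcal M_t|}\sum_Me^{-t|\hat\theta_t(M)-\theta|^2}.$$

The first term has integral at most $CtR_t$. The second has integral at most $\pi^{d/2}\sup\nu$. ∎

## Appendix C: Proof of Lemma 6

All expectations and mutual informations are taken under $\theta$. Following Braverman et al. (2020), we divide the information in the memory according to the age of the examples. Put

$$I(\tau,k)=I(y_\tau;M_{\tau+k-1}\mid y_{<\tau}),\qquad I_k=\sum_{\tau=t+1}^{t+N-k+1}I(\tau,k).$$

The chain rule gives

$$\sum_{i=t+1}^{t+N}H_\theta(M_i)\ge\sum_{k=1}^NI_k. \tag{C.1}$$

Large $k$ will supply the first term of equation 5.3, and bounded $k$ the second.

*Old examples.* Let $g$ be a vector function of $(y_{<\tau},M_{\tau+k-1})$. We first show that

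$$I(\tau,k)\ge E[g^Th(y_\tau)]-\tfrac12E|g|^2-\tfrac16E|g^Th(y_\tau)|^3. \tag{C.2}$$

The variational formula for relative entropy gives $I(\tau,k)\ge E\phi-E'(e^\phi-1)$. Under $E'$, the example $y_\tau$ is replaced by a copy independent of $(y_{<\tau},M_{\tau+k-1})$. Take the function of Catoni (2012),

$$\phi=\log(1+a+a^2/2),\qquad a=g^Th(y_\tau).$$

Then $E'(e^\phi-1)=\frac12E|g|^2$ and $\phi\ge a-|a|^3/6$. This proves equation C.2.

Fix an integer $c\ge2$, and let $k\le N/c^2$. Cut the window into blocks of length $ck$ and a remainder of length at most $N/c$. For one block $(i,j]$, set

$$X=E[h(i,j]\mid M_i,M_j],\qquad X_\tau=E[X\mid y_{\le\tau}]\quad(i\le\tau\le j).$$

This martingale starts at $X_i=0$, and $X_\tau$ is a function of $(M_i,M_\tau)$. For $i<\tau\le j-k+1$, we may therefore use equation C.2 with

$$g_\tau=(X_{\tau+k-1}-X_{\tau-1})/k.$$

We estimate its three terms, summed over these $\tau$. Since $E|X|^2\le qck$, the Cauchy–Schwarz inequality gives

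$$\sum_\tau E[g_\tau^Th(y_\tau)]=\frac1kE\big[X^Th(i,j-k+1]\big]\ge\frac{E|X|^2-qk\sqrt c}k.$$

Each martingale increment occurs in at most $k$ of the $g_\tau$, so

$$\sum_\tau E|g_\tau|^2\le\frac{E|X|^2}k.$$

Finally, $\|X\|_{L^6}\le C\sqrt{ck}$, so each cubic term is at most $C(c/k)^{3/2}$.

By lemma 4, the sum of $E|X|^2$ over the full blocks is at least $qN-L_h-qN/c$. Adding the blocks gives

$$I_k\ge\frac N{2k}\Big(q-\frac{L_h}N-\frac C{\sqrt c}-\frac{Cc^{3/2}}{\sqrt k}\Big).$$

For any fixed $k_0$, it follows that

$$\frac2{N\log N}\sum_{k>k_0}I_k\ge q-\frac{L_h}N-\frac C{\sqrt c}-o(1). \tag{C.3}$$

*Recent examples.* Fix $\varepsilon\in(0,1/2)$. The mass of the singular part of a law is submultiplicative under convolution. By (A3), we can therefore choose $k_0$ and a set $\mathcal S$ with the following properties. The sum of $k_0$ normalized scores lies in $\mathcal S$ with probability at least $1-\varepsilon$, and its law has a bounded density on $\mathcal S$.

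For $t+k_0\le i\le t+N$, let

$$Y=u(i-k_0,i],\qquad \hat Y=E[Y\mid M_{i-k_0},M_i],\qquad \ell_i=E|Y-\hat Y|^2>0.$$

The event $\{Y\in\mathcal S,\ |Y-\hat Y|^2\le\ell_i/\varepsilon\}$ has probability at least $1-2\varepsilon$. For independent copies of $Y$ and $\hat Y$, it has probability at most $C_\varepsilon\ell_i^{d/2}$. The chain rule and data processing give

$$\sum_{k\le k_0}I(i-k+1,k)\ge I(Y;\hat Y)\ge(1-2\varepsilon)\frac d2\log\frac1{\ell_i}-C_\varepsilon.$$

Lemma 4, applied in each residue class modulo $k_0$, gives $\sum_i\ell_i\le k_0L_u$. By Jensen's inequality and $L_u\le dN$,

$$\frac2{N\log N}\sum_{k\le k_0}I_k\ge d\Big(1-\frac{\log(1+L_u)}{\log N}\Big)-2\varepsilon d-o(1). \tag{C.4}$$

Insert equations C.3 and C.4 in equation C.1. Then let $N\to\infty$, followed by $c\to\infty$ and $\varepsilon\to0$. ∎

## Appendix D: Proof of Lemma 7

Draw $\theta$ from $\nu$. Under $\theta$, draw the past $Y=(y_1,\dots,y_t)$ and the window $Y'=(y_{t+1},\dots,y_{t+N})$. Given $Y$, draw $\theta'$ from the posterior, independently of $(\theta,Y')$. Put

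$$\omega=\prod_{i=t+1}^{t+N}\frac{p(y_i;\theta')}{p(y_i;\theta)},\qquad S=\sum_{i=t+1}^{t+N}\nabla l(y_i;\theta'),\qquad \hat S=E_{\theta'}[S\mid M_t,M_{t+N}].$$

The pairs $(\theta',Y)$ and $(\theta,Y)$ have the same law, and the weight $\omega$ changes the parameter of $Y'$ to $\theta'$. Therefore

$$\int L_u\,d\nu=\int\Phi_t(\theta)\,d\nu,\qquad \Phi_t(\theta)=E\big[\omega\,|G(\theta')^{-1/2}(S-\hat S)|^2\ \big|\ \theta\big]. \tag{D.1}$$

From now on, condition on a $\theta$ with $\nu(\theta)>0$. Write $G=G(\theta)$, and set

$$v=\sqrt t\,G^{1/2}(\theta'-\theta),\qquad X=u(t,t+N],\qquad Z=t^{-1/2}Q(t,t+N].$$

For large $t$, we have $E|Z|^4\le C\eta^2$.

*The posterior is spread out.* We use the Bernstein–von Mises theorem (van der Vaart, 1998, theorem 10.1). It states that the total variation distance between the law of $v$ given $Y$ and $N(u(0,t]/\sqrt t,I)$ tends to zero in probability. Its hypotheses are differentiability in quadratic mean, nonsingular $G$, a continuous positive prior density at $\theta$, and uniformly consistent tests of $\theta$ against the complement of each neighborhood. Differentiability follows from (A1). By (A2) and Chebyshev's inequality, the sample mean of $\psi(y;\theta)$ supplies the tests.

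For a radius $\varrho$, let $\mathcal A$ be the event, determined by $Y$, that

$$E\big[(a+w^Tv)^2\,1_{|v|\le\varrho}\mid Y\big]\ge(1-\varepsilon)|w|^2\quad\text{for all }a\in\mathbb R,\ w\in\mathbb R^d. \tag{D.2}$$

It suffices to check $|w|=1$ and $|a|\le\varrho$, where the integrand is at most $4\varrho^2$. The center of the approximating gaussian has norm at most $\varrho/2$ with probability at least $1-4d/\varrho^2$. For such a center, the gaussian expectation is at least $E[g_1^21_{|g|\le\varrho/2}]$, where $g\sim N(0,I)$. We can thus choose $\varrho$, depending only on $\varepsilon$ and $d$, so that $\Pr(\mathcal A^c)\le\varepsilon$ for large $t$.

*The window hardly changes the likelihood.* Let $\mathcal B$ be the event, determined by $Y'$, that $\omega\ge1-\varepsilon$ for every $\theta'\in\Theta$ with $|v|\le\varrho$. For these parameters,

$$|\log\omega|\le\frac{\varrho|X|}{\sqrt t}+\frac{C\varrho^2}t\sum_{i=t+1}^{t+N}F(y_i).$$

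The right side has mean at most $C(\varrho\sqrt\eta+\varrho^2\eta)$. Choose $\eta$, independently of $\theta$, so small that $\Pr(\mathcal B^c)\le\varepsilon$ for large $t$.

*Linearization.* For $|v|\le\varrho$, Taylor's formula gives

$$G^{-1/2}(S-\hat S)=X+Zv-c(v,M_t,M_{t+N})+\chi.$$

Here the function $c$ collects $\hat S$ and the means of the Taylor terms. Given $v$, the remainder $\chi$ is a sum of $N$ independent centered terms, and $E[|\chi|^2\mid v]\le CN\varrho^4/t^2\to0$. Also $G(\theta')\to G$ uniformly on $|v|\le\varrho$.

Let $\mathcal F$ be generated by $Y$, $M_{t+N}$, and $1_{\mathcal B}$. Put $\tilde X=X-E[X\mid\mathcal F]$ and $\tilde Z=Z-E[Z\mid\mathcal F]$. Since $v$ and $Y'$ are independent given $Y$,

$$E\big[1_{\mathcal B}1_{|v|\le\varrho}|X+Zv-c|^2\big]\ge E\big[1_{\mathcal B}1_{|v|\le\varrho}|\tilde X+\tilde Zv|^2\big]\ge(1-\varepsilon)E\big[1_{\mathcal A\cap\mathcal B}|\tilde Z|^2\big].$$

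The first inequality replaces $c$ by the conditional mean given $(\mathcal F,v)$. The second applies equation D.2 to each row. Using $\omega\ge1-\varepsilon$ on $\mathcal B\cap\{|v|\le\varrho\}$ and the fourth-moment bound on $Z$, we conclude that

$$\Phi_t(\theta)\ge E|\tilde Z|^2-C\eta\sqrt\varepsilon-o(1). \tag{D.3}$$

*Removing the extra bit.* Let $\mathcal F_0$ be generated by $Y$ and $M_{t+N}$, and put $Z_0=Z-E[Z\mid\mathcal F_0]$. The past affects the window only through $M_t$, so $E|Z_0|^2=L_Q/t$.

Let $\alpha=\Pr(\mathcal B^c\mid\mathcal F_0)$ and

$$w=E[Z_01_{\mathcal B^c}\mid\mathcal F_0]=-E[Z_01_{\mathcal B}\mid\mathcal F_0].$$

Revealing $1_{\mathcal B}$ reduces the conditional variance of $Z$ by $|w|^2/(\alpha(1-\alpha))$, interpreted as zero when $\alpha\in\{0,1\}$. Hölder's inequality, applied to the less likely of the two events, bounds this reduction by $2\sqrt\alpha\,E[|Z_0|^4\mid\mathcal F_0]^{1/2}$. The mean of this bound is at most $C\eta\sqrt\varepsilon$. Equation D.3 therefore gives

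$$\Phi_t(\theta)\ge L_Q/t-C\eta\sqrt\varepsilon-o(1).$$

Since $\Phi_t\ge0$ and $L_Q/t$ is uniformly bounded, Fatou's lemma allows us to integrate this inequality over $\nu$. Equation D.1 completes the proof. ∎
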